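# Cluster Recovery Thresholds for Light-Tailed Spatio-Temporal Self-Exciting Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the clusters of a spatio-temporal self-exciting process can be recovered from unlabeled events. The process is stationary on $\mathbb R^d\times\mathbb R$, with constant background rate $\mu$, branching ratio $1-\varepsilon\ge 1/2$, and a bounded triggering function of fixed shape with exponential tails. No method finds individual parents with vanishing error, however small $\mu$ is. Nevertheless, as $\varepsilon\to0$, almost every event can be traced to the immigrant that started its cluster if and only if $\mu=o(\varepsilon^{d/2})$ for $d\le3$, $\mu=o(\varepsilon^2\log(1/\varepsilon))$ for $d=4$, and $\mu=o(\varepsilon^2)$ for $d\ge5$. Far above this threshold, every method misassigns almost every event. DBSCAN with *MinPts* $=1$ attains the threshold for $d\le3$. For $d\ge4$, it misses the threshold with every deterministic neighborhood. When the triggering function has bounded support, our error bounds match up to constants, a simple rule that follows links backward in time is optimal in order for $d\ge5$, and a third threshold governs the identification of immigrants.

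**Keywords:** spatio-temporal self-exciting point process • branching structure • clustering algorithm • information-theoretic limit • critical dimension

## 1. Introduction

Self-exciting point processes describe earthquakes, crimes, infections, and other events that provoke further events nearby (Hawkes 1971, Reinhart 2018). Such a process is a union of clusters, each formed by one spontaneous event, called an *immigrant*, and its descendants (Hawkes and Oakes 1974). The data record times and locations but not descent. Deciding which events belong together is known as *declustering*.

Zhang et al. (2024) made declustering the first step of their "clustering-then-estimation" (CTE) method. They run a clustering algorithm such as DBSCAN, treat the earliest event of each group as an immigrant, recurse within groups, and maximize the likelihood of the resulting forest. Their asymptotic results assume that the immigrants are found exactly, or with a vanishing proportion of errors. This leaves two questions. When do the data contain enough information to recover the clusters? When they do, can an algorithm that ignores the model extract it?

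### 1.1. Existing Approaches and Challenges

If the model is known, the conditional distribution of each event's parent is explicit (Zhuang et al. 2002). Cluster membership is harder to analyze, particularly near criticality, where clusters are large. First, with branching ratio $1-\varepsilon$, a typical event is about $1/\varepsilon$ generations from its immigrant, and a fixed fraction of parent links cannot be recovered. Second, many wrong links are harmless because they stay inside the correct cluster. Third, contacts between clusters come in bursts on many scales, so counting contacts gives the wrong answer in low dimensions.

### 1.2. Contribution

We answer both questions for stationary processes with a constant background and a bounded triggering function with exponential tails. Table 1 lists the thresholds.

1. We find the threshold for cluster recovery in every spatial dimension (Theorem 1). The lower bound covers all methods, including those that know the model and observe all of space and time.

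2. We show that DBSCAN with *MinPts* $=1$, the first step of CTE, attains this threshold exactly when $d\le3$ (Theorem 2). Zhang et al. (2024) suggested adapting clustering algorithms to the "cone" shape of the clusters. We show that no reshaping of the DBSCAN neighborhood closes the gap for $d\ge4$. For $d\ge5$ and bounded support, keeping one backward link per event does close it.

3. We show that parents are never recoverable with vanishing error, and that every method misclassifies immigrants at a positive rate. For bounded support, we find the order of this rate and of the bias in the associated background estimate (Theorem 3 and Corollary 1).

**Table 1.** As $\varepsilon\to0$, the Error Can Vanish If and Only If $\mu$ Is of Smaller Order Than the Entry

| Task | $d=1$ | $2$ | $3$ | $4$ | $5$ | $6$ | $\ge7$ |
|---|---|---|---|---|---|---|---|
| Immigrants, best method | $\varepsilon^{1/2}$ | $\varepsilon L$ | $\varepsilon$ | $\varepsilon$ | $\varepsilon$ | $\varepsilon$ | $\varepsilon$ |
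| Clusters, best method | $\varepsilon^{1/2}$ | $\varepsilon$ | $\varepsilon^{3/2}$ | $\varepsilon^2L$ | $\varepsilon^2$ | $\varepsilon^2$ | $\varepsilon^2$ |
| Clusters, DBSCAN | $\varepsilon^{1/2}$ | $\varepsilon$ | $\varepsilon^{3/2}$ | $\varepsilon^2$ | $\varepsilon^{5/2}$ | $\varepsilon^3L$ | $\varepsilon^3$ |

*Note.* Here $L=\log(1/\varepsilon)$. Sufficiency in the first row and in the last entry of the third row assumes bounded support.

## 2. Literature Review

We review work on declustering and then the probabilistic tools on which our proofs draw.

### 2.1. Declustering Self-Exciting Processes

Probabilistic methods include stochastic declustering (Zhuang et al. 2002) and expectation-maximization (Veen and Schoenberg 2008). Geometric methods include single-link analysis (Davis and Frohlich 1991), DBSCAN (Ester et al. 1996), and rules that attach each event to a nearest predecessor (Baiesi and Paczuski 2004, Zaliapin et al. 2008). The rules in Section 4.1 are versions of these methods. Our contribution is their analysis.

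The closest study of the limits of declustering that we know is Sornette and Utkin (2009), who found it unreliable on simulated earthquake catalogs. Notarmuzi et al. (2021) studied percolation of single-link groups in a temporal self-exciting process. Gao et al. (2026) derived scaling limits of near-critical space-time processes. We are not aware of earlier matching upper and lower bounds for cluster recovery.

### 2.2. Branching Random Walks and Percolation

Each cluster is a branching random walk. On a lattice, the critical dimensions for such a walk to meet a point, a random walk, and another branching random walk are 4, 6, and 8, respectively (Zhu 2017, Schapira 2023, Asselah and Schapira 2024, Baran 2024). Time counts as two dimensions in our setting, which explains the values 2, 4, and 6 in Table 1. Those works concern geometric intersections. We need to establish which intersections destroy statistical information and which merely defeat an algorithm.

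We adapt the multiscale argument of Gouéré (2008), the test-function method of Baras and Pierre (1984), and a near-critical version of Zhu's branching capacity. Our bound on the extent of a cluster is in the spirit of Lalley and Shao (2015). All versions that we need are proved in the supplement.

## 3. Model Description and Problem Statement

Section 3.1 defines the process, and Section 3.2 defines the errors to be minimized.

### 3.1. Spatio-Temporal Self-Exciting Process

Fix $d\ge1$ and write $z=(s,t)\in\mathbb R^d\times\mathbb R$. The conditional intensity at $z$ is
$$\mu+\sum_{y:\,t(y)<t(z)}g(z-y),\qquad g=mf,\qquad m=1-\varepsilon\in[1/2,1),$$
where the sum runs over events, $\mu>0$, and $f$ is a probability density.

**Definition 1** (Cluster Representation). Immigrants form a Poisson process of rate $\mu$. Each event $x$ independently produces children according to a Poisson process with intensity $g(\cdot-x)$. Let $T$ be the family, including its founder, of an event at the origin. The clusters form a Poisson process $\Phi$ of translated copies of $T$. Their union $N$ is the observed process, and its rate is $\lambda=\mu/\varepsilon$.

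**Assumption 1.** *The density $f$ (1) vanishes for $t\le0$, (2) satisfies $f(z)\le c_1e^{-c_2|z|}$ for some $c_1,c_2>0$, and (3) has $\int s f(z)\,dz=0$.*

Condition (3) can always be arranged by a shear $s\mapsto s-vt$. Some statements also use the following condition.

**Assumption 2.** *The density $f$ vanishes outside a bounded set.*

Throughout, $c$ and $C$ are positive constants that depend only on $d$ and $f$. We write $\#A$ for cardinality, $|A|$ for volume, and $Z,Z_1,Z_2,\ldots$ for independent variables with density $f$. Set
$$\|z\|=\max\{|s|_\infty,|t|^{1/2}\},\qquad B_\ell=\{z:\|z\|\le\ell\},\qquad Q=d+2.$$
The function $\|\cdot\|$ satisfies the triangle inequality, and $|B_\ell|=2^{d+1}\ell^Q$.

Let $\mathcal C(x)$ be the cluster of an event $x$, and let $a(x)$ be its immigrant. The law $\mathbb P^0$ of the process seen from a typical event is defined by Campbell's formula,
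$$\mathbb E\sum_{x\in N}F(x,\Phi-x)=\lambda\int\mathbb E^0F(x,\Phi)\,dx.\tag{1}$$
Under $\mathbb P^0$, we abbreviate $\mathcal C=\mathcal C(0)$ and $a=a(0)$. The following description is standard.

**Proposition 1.** *Under $\mathbb P^0$, the ancestral line of the origin is $X_k=-(Z_1+\cdots+Z_k)$, $0\le k\le H$, where $\mathbb P^0(H=h)=\varepsilon m^h$. Moreover,*
$$a=X_H,\qquad \mathcal C=\bigcup_{k=0}^H(X_k+T_k),$$
*where the $T_k$ are copies of $T$. The other clusters form a copy $\Phi'$ of $\Phi$. The variables $H$, $Z_k$, $T_k$, and $\Phi'$ are independent.*

We call the events of $\Phi'$ *foreign* and denote their set by $N'$.

### 3.2. Problem Definition

A rule sees all of $N$, may be randomized, and may depend on $(\mu,m,f)$. The *ancestor risk* of a rule $\hat a$ is $\mathbb P^0(\hat a\ne a)$, the fraction of events assigned to the wrong immigrant. Its infimum over all rules is $R_{\rm anc}$.

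One may instead ask only for the members of the cluster. For this purpose, we use the Jaccard metric $\operatorname{Jac}(A,B)=\#(A\triangle B)/\#(A\cup B)$, with value 1 for an infinite estimate, and set
$$R_{\rm clu}=\inf_{\hat{\mathcal C}}\mathbb E^0\operatorname{Jac}(\hat{\mathcal C},\mathcal C).$$

Let $R_{\rm par}$ be the smallest probability of misidentifying the parent of the origin, where "none" is a possible answer. Finally, let $R_{\rm imm}$ be the smallest rate of events misclassified as immigrant or triggered, divided by $\mu$. Declaring every event to be triggered gives the value 1.

By (1), lower bounds on these risks also apply to finite data sets. For example, any procedure that observes $N$ in a window $W$ assigns at least $\lambda|W|R_{\rm anc}$ events to the wrong immigrant in expectation.

## 4. Methodology

Section 4.1 describes three clustering rules, and Section 4.2 states the results. The proofs are in the supplement.

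### 4.1. Clustering for Branching Structure Inference

The rules use a radius $r\ge1$. Under Assumption 2, let $r$ be the smallest such number for which $f$ vanishes outside $B_r$. Otherwise, let $r=C_1\log(1/\varepsilon)$, with $C_1=C_1(f)$ so large that $r\ge1$ and $\mathbb P(\|Z\|>r)\le\varepsilon^2$. Set
$$\eta=\varepsilon^{-1}\mathbb P(\|Z\|>r).$$
Thus $\eta\le\varepsilon$ always, and $\eta=0$ under Assumption 2. In both cases, $r^Q\le C\varepsilon^{-1/2}$.

1. **DBSCAN:** Given a deterministic Borel set $D=-D$, join two events when their difference lies in $D$. Assign each event to the earliest event of its component, called the center. This is the first level of CTE, which sets *MinPts* $=1$, with a general neighborhood.

2. **Backward rule:** Link each event $x$ to the most recent earlier event in $x+B_r$. Declare $x$ an immigrant if there is none. Follow the links to a declared immigrant.

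3. **Sampling rule:** Proceed as in the backward rule, but choose the link among the events $y\in x+B_r$ with $f(x-y)>0$, with probability proportional to $f(x-y)$.

A rule that returns no event is counted as wrong. DBSCAN with $D=B_r$ and the backward rule use the model only through $r$.

### 4.2. Statistical Results

For $j=1,2,3$, define
$$\kappa_j=\begin{cases}\varepsilon^{-d/2},&d<2j,\\ \varepsilon^{-j}/\log(1/\varepsilon),&d=2j,\\ \varepsilon^{-j},&d>2j.\end{cases}$$
The rows of Table 1 are $1/\kappa_1$, $1/\kappa_2$, and $1/\kappa_3$. All bounds below hold for every $\mu>0$ and $\varepsilon\in(0,1/2]$.

#### 4.2.1. The Recovery Threshold.

**Theorem 1.** *Under Assumption 1,*
$$c\min\{1,\mu\kappa_2\}\le R_{\rm clu}\le3R_{\rm anc}\le C\mu\kappa_2+3\eta\tag{2}$$
*and*
$$R_{\rm anc}\ge1-\varepsilon-C(\mu\kappa_2)^{-1/4}.\tag{3}$$
*The upper bound is achieved by DBSCAN with $D=B_r$ for $d\le3$ and by the sampling rule for $d\ge4$.*

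*In particular, let $\varepsilon\to0$ with $\mu=\mu(\varepsilon)$. Each of $R_{\rm clu}$ and $R_{\rm anc}$ tends to zero if and only if $\mu\kappa_2\to0$. If $\mu\kappa_2\to\infty$, then $R_{\rm anc}\to1$.*

The obstruction is a contact between the ancestral line of an event and a foreign cluster. At such a contact, the true parent and the foreign candidate can be exchanged without changing the data. We show that this exchange is an exact symmetry of a suitably weighted law.

#### 4.2.2. Clustering Without the Model.

Let $R_{\rm DB}(D)$ denote the ancestor risk of DBSCAN.

**Theorem 2.** *Suppose that Assumption 1 holds.*

1. *For every $D$, we have $R_{\rm DB}(D)\ge c\min\{1,\mu\kappa_3\}$.*
2. *If $d\le6$ or Assumption 2 holds, then $R_{\rm DB}(B_r)\le C\mu\kappa_3+\eta$.*
3. *Under Assumption 2, the ancestor risk of the backward rule is at most $C\mu\varepsilon^{-2}$.*

For $d\le3$, we have $\kappa_3=\kappa_2$, so knowledge of the model beyond $r$ does not improve the threshold. For $d\ge4$, the ratio $\kappa_3/\kappa_2$ diverges. DBSCAN merges two clusters when they touch anywhere, and in these dimensions clusters start to touch well before the ancestral line of a typical event is affected.

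#### 4.2.3. Immigrants, Parents, and Estimation.

**Theorem 3.** *Under Assumption 1,*
$$R_{\rm par}\ge c\qquad\text{and}\qquad R_{\rm imm}\ge c\min\{1,\mu\kappa_1\}.$$
*If Assumption 2 also holds, then $R_{\rm imm}\le C\mu\kappa_1$, and the backward rule achieves this bound.*

Corollary 1 of Zhang et al. (2024) assumes that the number of misclassified immigrants is negligible relative to the observation horizon. Theorem 3 shows that, for fixed parameters in our homogeneous model, no algorithm meets the corresponding condition.

The CTE estimate of a constant background is the number of declared immigrants per unit volume. We can quantify its bias.

**Corollary 1.** *Under Assumptions 1 and 2, the rate $\bar\mu$ of immigrants declared by the backward rule satisfies*
$$\mu e^{-C\mu\kappa_1}\le\bar\mu\le\mu e^{-c\mu\kappa_1}.$$
*For every $D\supseteq B_r$, the rate of DBSCAN centers is at most $\bar\mu$.*

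## 5. Examples

### 5.1. The Planar Gaussian Model

The simulations of Zhang et al. (2024) use
$$g(s,t)=\alpha\exp\Big(-\beta t-\frac{s_1^2}{2\sigma_x^2}-\frac{s_2^2}{2\sigma_y^2}\Big),\quad t>0,\qquad m=\frac{2\pi\alpha\sigma_x\sigma_y}{\beta}.$$
Rescaling the axes turns this into a fixed density satisfying Assumption 1, with background rate $\mu\sigma_x\sigma_y/\beta$. On the whole plane, as $m\to1$, the clusters are therefore recoverable if and only if
$$\frac{\mu\sigma_x\sigma_y}{\beta(1-m)}\longrightarrow0.$$
Whenever they are, DBSCAN recovers them. The left side is the mean number of events in a box with sides $\sigma_x$, $\sigma_y$, and $1/\beta$.

### 5.2. Events with Many Coordinates

Suppose that the location is a feature vector with $d\ge5$, that Assumptions 1 and 2 hold, and that $\mu=\varepsilon^{9/4}$. The backward rule misassigns a fraction $O(\varepsilon^{1/4})$ of the events. DBSCAN misassigns a fraction bounded away from zero, whether its neighborhood is a ball, a cylinder, or a double cone.

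## 6. Conclusion

For homogeneous light-tailed processes, we have found when clusters can be recovered and when DBSCAN suffices. In one, two, and three dimensions, the first level of CTE with a suitable radius works throughout the range in which any method can work. Its deeper levels cannot recover individual parents with vanishing error.

Several questions remain open: (1) the thresholds for power-law triggering functions, (2) the effect of an inhomogeneous background or of *MinPts* $>1$, and (3) the limiting risk when $\mu\kappa_2$ converges to a positive constant.

## Supplement: Proofs

### A. Preliminaries

We use the Mecke formula (Last and Penrose 2017, theorem 4.1): for a Poisson process $\Pi$ with intensity $\nu$ and $F\ge0$,
$$\mathbb E\sum_{x\in\Pi}F(x,\Pi\setminus\{x\})=\int\mathbb EF(x,\Pi)\,\nu(dx).$$
We also use the mass transport identity, a standard consequence of (1): if events send mass to one another by a translation-invariant rule, then the typical event sends and receives the same expected amount.

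**Proof of Proposition 1.** Apply the Mecke formula to an immigrant and then successively to $h$ children along a line of descent. Such lines have intensity $\mu m^h\prod_i f(z_i)=\lambda\varepsilon m^h\prod_i f(z_i)$, where the $z_i$ are the steps. The other clusters and the remaining children of each vertex keep their original independent laws. Now shift the last vertex to the origin. ∎

The same calculation for one family shows that $\mathcal C$ is obtained by weighting the law of $T$ by $\varepsilon\#T$ and shifting a uniformly chosen event to the origin.

For a set of events $A$, write $h(A)=\sum_{x\in A}h(x)$ and $\widehat A(\xi)=\sum_{x\in A}e^{i\xi\cdot x}$. Let $\widehat h(\xi)=\int e^{i\xi\cdot z}h(z)\,dz$, and normalize $d\xi$ so that Plancherel's identity has constant 1. Formula (5) below is the classical spectrum of Hawkes (1971).

**Lemma 1.** *For nonnegative $h\in L^1\cap L^2$, we have $\mathbb Eh(N)=\lambda\int h$ and*
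$$\mathbb E^0|\widehat{\mathcal C}|^2\le3\varepsilon^{-2}|1-\widehat g|^{-2},\tag{4}$$
$$\operatorname{Var}h(N)=\mathbb E\sum_{\Gamma\in\Phi}h(\Gamma)^2=\lambda\int\frac{|\widehat h|^2}{|1-\widehat g|^2}\,d\xi,\tag{5}$$
$$\int\frac{|\widehat h|^2}{|1-\widehat g|^{j+1}}\,d\xi\le C(\|h\|_1^2+\|h\|_2^2)\frac{\varepsilon^{-j}}{\kappa_j},\qquad j=1,2,3.\tag{6}$$
*Also, $\mathbb E^0\#\mathcal C=\varepsilon^{-2}$ and $\mathbb E^0(\#\mathcal C)^2\le3\varepsilon^{-4}$.*

**Proof.** The variable $\widehat T-1$ is a compound Poisson sum over the children of the founder. Hence $\mathbb E\widehat T=(1-\widehat g)^{-1}$ and $\operatorname{Var}\widehat T=m\mathbb E|\widehat T|^2$, so that
$$\mathbb E|\widehat T|^2=\varepsilon^{-1}|1-\widehat g|^{-2}.$$
By Proposition 1,
$$\mathbb E^0|\widehat{\mathcal C}|^2\le\mathbb E^0[H+1]\,\mathbb E|\widehat T|^2+\mathbb E^0[(H+1)^2]\,|\mathbb E\widehat T|^2.$$
This gives (4), because $\mathbb E^0[H+1]=\varepsilon^{-1}$ and $\mathbb E^0[(H+1)^2]\le2\varepsilon^{-2}$. The moments of $\#\mathcal C$ follow by taking $\xi=0$. The mean of $h(N)$ follows from (1). Since $\Phi$ is Poisson, the first two terms of (5) both equal $\mu\int\mathbb Eh(b+T)^2\,db$, and Plancherel's identity gives the third.

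For (6), write $\xi=(\theta,\omega)$. Since $f$ is a density,
$$\operatorname{Re}(1-\widehat g)\ge\varepsilon+c\min\{1,|\xi|^2\}.$$
Moreover, $\operatorname{Im}\widehat f=\omega\,\mathbb Et(Z)+O(|\xi|^3)$. Thus $|1-\widehat g|\ge c(\varepsilon+|\theta|^2+|\omega|)$ for $|\xi|\le1$, and $|1-\widehat g|\ge c$ otherwise. After integration over $\omega$, the left side of (6) is at most
$$C\|h\|_2^2+C\|h\|_1^2\int_{|\theta|\le1}(\varepsilon+|\theta|^2)^{-j}\,d\theta.$$
The last integral has order $\varepsilon^{-j}/\kappa_j$, which is at least $\log2$. ∎

### B. Lower Bounds

#### B.1. The Switching Symmetry.

Under $\mathbb P^0$, let
$$h(y)=\sum_{k<H}g(X_k-y),\qquad J=h(N').$$
Define a finite measure on configurations with a marked pair $(k,y)$ by
$$\mathbb M[F]=\mathbb E^0\sum_{k<H}\sum_{y\in N'}g(X_k-y)\,F(\Phi,k,y).$$
If the parent of $X_k$ were changed to $y$, the origin would have the immigrant and cluster
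$$a'=a(y),\qquad\mathcal C'=\mathcal C(y)\cup\bigcup_{i\le k}(X_i+T_i).$$

**Lemma 2.** *Under $\mathbb M$, the triples $(N,a,\mathcal C)$ and $(N,a',\mathcal C')$ have the same distribution. Moreover, $\mathbb M[\operatorname{Jac}(\mathcal C,\mathcal C')]=\frac23\mathbb E^0J$.*

**Proof.** Apply (1) and Proposition 1 to the sum over $y\in N'$. This produces a factor $\lambda m$ and gives $X_k-y$ the density $f$. The event $y$ receives an independent ancestral line, with $n'$ steps and attached families. The remaining clusters form an independent copy of $\Phi$. Writing $H=k+1+n$, the triple $(k,n,n')$ has mass
$$\varepsilon m^{k+1+n}\cdot\lambda m\cdot\varepsilon m^{n'}.$$
After normalization, $k$, $n$, and $n'$ are therefore independent and identically distributed.

The configuration consists of a stem $X_0,\ldots,X_k$ and two arms that run backward from $X_k$, with $n+1$ and $n'+1$ independent steps of density $f$. Every vertex carries an independent copy of $T$, and the remaining clusters are superposed. Exchanging the arms preserves the measure and the set $N$. It exchanges $(a,\mathcal C)$ with $(a',\mathcal C')$.

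The numbers $n_0,n_1,n_2$ of events carried by the stem and the two arms are independent and identically distributed. Hence $\operatorname{Jac}(\mathcal C,\mathcal C')=(n_1+n_2)/(n_0+n_1+n_2)$ has normalized mean $2/3$. The total mass of $\mathbb M$ is $\mathbb E^0J$. ∎

#### B.2. The First Two Inequalities in (2), and (3).

Given the ancestral line, $J$ has mean $\lambda mH$. Thus $\mathbb E^0J=\lambda m^2/\varepsilon$. Summing over pairs of indices gives
$$\mathbb E^0\Big|\sum_{k<H}e^{i\xi\cdot X_k}\Big|^2=\sum_{k\ge0}m^{k+1}\Big(1+2\operatorname{Re}\sum_{n\ge1}\widehat g^{\,n}\Big)\le\frac{2}{\varepsilon|1-\widehat g|}.$$
By (5), and by (6) with $j=2$,
$$V:=\mathbb E^0(J-\lambda mH)^2=\mathbb E^0\sum_{\Gamma\in\Phi'}h(\Gamma)^2\le\frac{C\lambda}{\varepsilon^3\kappa_2}=\frac{C(\lambda/\varepsilon)^2}{\mu\kappa_2}.\tag{7}$$
In particular, $\mathbb E^0J^2\le C(\lambda/\varepsilon)^2\{1+(\mu\kappa_2)^{-1}\}$.

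Any estimate $\hat{\mathcal C}$ is a function of $N$ and independent randomness. Lemma 2 and the triangle inequality give
$$2\mathbb E^0[J\operatorname{Jac}(\hat{\mathcal C},\mathcal C)]=\mathbb M[\operatorname{Jac}(\hat{\mathcal C},\mathcal C)+\operatorname{Jac}(\hat{\mathcal C},\mathcal C')]\ge\tfrac23\mathbb E^0J.$$
Since $\operatorname{Jac}\le1$, the Cauchy–Schwarz inequality yields
$$\mathbb E^0\operatorname{Jac}(\hat{\mathcal C},\mathcal C)\ge\frac{(\mathbb E^0J)^2}{9\,\mathbb E^0J^2}\ge c\min\{1,\mu\kappa_2\}.$$

Next, take a rule $\hat a$ with ancestor risk $R$ and apply it at every event. Put $\hat{\mathcal C}=\{y:\hat a(y)=\hat a(0)\}$. Let each event $x$ send mass $1/\#\mathcal C(x)$ to every event in $\mathcal C(x)\triangle\{y:\hat a(y)=a(x)\}$. A correctly assigned event receives nothing, and a misassigned event receives at most 2. If $\hat a(0)=a$, the mass sent by the origin is at least $\operatorname{Jac}(\hat{\mathcal C},\mathcal C)$. Mass transport gives $\mathbb E^0\operatorname{Jac}(\hat{\mathcal C},\mathcal C)\le R+2R$. Hence $R_{\rm clu}\le3R_{\rm anc}$.

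For (3), note that at most one foreign cluster has immigrant $\hat a$. By Lemma 2,
$$\mathbb E^0[J;\hat a=a]=\mathbb M[\hat a=a']\le\mathbb E^0\sup_{\Gamma\in\Phi'}h(\Gamma)\le\sqrt V.$$
Therefore $\lambda m\,\mathbb E^0[H;\hat a=a]\le2\sqrt V$. On the other hand, $\mathbb P^0(H\ge k)\ge1-k\varepsilon$, so
$$\mathbb E^0[H;\hat a=a]\ge\sum_{k\ge1}(1-R-k\varepsilon)_+\ge\frac{(1-R-\varepsilon)_+^2}{2\varepsilon}.$$
Combining these bounds with (7) proves (3). ∎

#### B.3. Part 1 of Theorem 2.

For $d\le3$, the claim follows from Section B.2, because $\kappa_3=\kappa_2$. It also follows when $d\ge4$ and $\mu>\varepsilon$, because then $\mu\kappa_2\ge1$. Assume therefore that $d\ge4$ and $\lambda\le1$, and write $R=R_{\rm DB}(D)$.

Let $U=\sum_{n\ge1}g^{*n}$. By Proposition 1, $-a$ has law $\varepsilon(\delta_0+U)$, and $\mathcal C-a$ has mean measure
$$(\delta_0+U)*(\delta_0+U).\tag{8}$$

*Small neighborhoods.* By (6) with $j=1$, we have $\|U\|_2\le C$. Hence $U*U$ and $U=g+g*U$ are bounded by $C$. By (8) and $\lambda\le1$, the expected number of events other than $a$ in $a+D$ is at most $C|D|$. Choose a constant $v>0$ so that this is at most $1/4$ whenever $|D|\le v$. DBSCAN fails if $a$ is isolated and $H\ge1$. Thus $R\ge1/4$ when $|D|\le v$.

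*Large neighborhoods.* If $|D|>v$, use symmetry to choose $D'\subset D\cap\{t\le0\}$ with $|D'|=v/2$. Let $I$ count the pairs $(x,y)\in\mathcal C\times N'$ with $y-x\in D'$. Then $\mathbb E^0I=\lambda|D'|\varepsilon^{-2}$. Conditioning on $\mathcal C$ and using Lemma 1 with $j=3$, we obtain
$$\mathbb E^0I^2\le C\lambda^2\varepsilon^{-4}+3\lambda\varepsilon^{-2}\int\frac{|\widehat{\mathbf 1_{D'}}|^2}{|1-\widehat g|^4}\,d\xi\le C\lambda^2\varepsilon^{-4}\Big(1+\frac1{\mu\kappa_3}\Big).\tag{9}$$

Call $t(x)-t(a(x))$ the age of $x$, and write $\leftrightarrow$ for connection in the DBSCAN graph. Let $I'$ count those pairs for which

- (i) the age of $y$ exceeds that of $x$,
- (ii) $y\leftrightarrow a(y)$, and
- (iii) $x\leftrightarrow a$.

If $I'>0$, then $a$ is connected to the strictly earlier event $a(y)$, so DBSCAN fails. We estimate the three conditions separately.

By (8), the expected number of pairs satisfying (i) is $\mathbb P(\tau_0>\tau_1+\tau_2)\,\mathbb E^0I$, where the $\tau_i$ are independent copies of $-t(a)$. Each $\tau_i$ is a sum of $H_i$ independent positive delays. On the event $H_0>H_1+H_2$, the inequality has conditional probability at least $1/2$, by symmetry. That event has probability $m/(1+m)^2\ge2/9$. Hence $\mathbb P(\tau_0>\tau_1+\tau_2)\ge1/9$.

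Deleting events can only destroy connections. Deleting $\mathcal C$ and applying (1) to $N'$ shows that the expected number of pairs violating (ii) is at most $\mathbb P^0(0\not\leftrightarrow a)\,\mathbb E^0I\le R\,\mathbb E^0I$.

For (iii), delete $\mathcal C(y)$ instead. By (1) and Proposition 1, the remaining foreign clusters form an independent copy of $\Phi$. The expected number of violating pairs is therefore at most
$$\lambda|D'|\,\mathbb E^0\#\{x\in\mathcal C:x\not\leftrightarrow a\}=\lambda|D'|\,\mathbb E^0[\#\mathcal C;0\not\leftrightarrow a]\le\sqrt{3R}\;\mathbb E^0I.$$
The equality is mass transport within clusters. The inequality follows from Cauchy–Schwarz and Lemma 1.

Thus $\mathbb E^0I'\ge(1/9-R-\sqrt{3R})\,\mathbb E^0I$. Either $R\ge c$, or $\mathbb E^0I'\ge\mathbb E^0I/18$. In the latter case, (9) gives
$$R\ge\mathbb P^0(I'>0)\ge\frac{(\mathbb E^0I')^2}{\mathbb E^0I^2}\ge c\min\{1,\mu\kappa_3\}.\qquad∎$$

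#### B.4. The Lower Bounds in Theorem 3.

Under $\mathbb P$, take $T$ independent of $N$ and put $S=\sum_{y\in N}g(-y)$. By (1) and Proposition 1,
$$\mathbb E^0[F(N);H=0]=\varepsilon\,\mathbb EF(N\cup T),$$
$$\mathbb E^0[F(N,X_1);H\ge1]=\lambda^{-1}\mathbb E\sum_{y\in N}g(-y)F(N\cup T,y).\tag{10}$$
A rule that declares the origin an immigrant with probability $\varphi$ thus has normalized error $\mathbb E[1-\varphi+\varphi S/\mu]$, with $\varphi$ evaluated at $N\cup T$. Hence
$$R_{\rm imm}\ge\mathbb E\min\{1,S/\mu\}\ge\mathbb E\frac S{S+\mu}\ge\frac{(\mathbb ES)^2}{\mathbb ES^2+\mu\mathbb ES}.$$
Lemma 1 with $j=1$ gives
$$\mathbb ES=\lambda m,\qquad\operatorname{Var}S\le C\lambda^2/(\mu\kappa_1).\tag{11}$$
Since $\mu\le\lambda$, the bound on $R_{\rm imm}$ follows.

By (10), we also have $R_{\rm par}\ge\lambda^{-1}\mathbb E[S-\sup_{y\in N}g(-y)]$. A sum of nonnegative terms minus its largest term is at least the sum of the minima of any collection of disjoint pairs. Pair the children of every event that has exactly two children. This gives
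$$R_{\rm par}\ge\tfrac12m^3e^{-m}\,\mathbb E\int\min\{f(z-Z_1),f(z-Z_2)\}\,dz.$$
The integral is a continuous function of $Z_1-Z_2$ and equals 1 at zero. Since zero belongs to the support of $Z_1-Z_2$, the expectation is positive. ∎

### C. Geometry of Clusters

#### C.1. Extent.

Define $\rho=\max_{z\in T}\|z\|$ and, under $\mathbb P^0$,
$$W_\ell=\max\{\|x-a\|:x\in\mathcal C,\ t(x-a)\le\ell^2\}.$$

**Lemma 3.** *We have $\mathbb E\rho^Q\le C\varepsilon^{-d/2}$, and $\mathbb E^0W_\ell^Q\le C\ell^Q$ for $\ell\ge1$.*

**Proof.** Let $(\pi,\gamma,\zeta)$ be one of
$$(\pm s_i,\,2,\,\varepsilon),\qquad(t,\,1,\,\varepsilon),\qquad(\pm s_i-t/\ell,\,2,\,\ell^{-2}),$$
where $\pi$ is regarded as a linear function of $z$. For $q\in\{0,d\}$ and a large constant $K\ge1$, we claim that
$$\mathbb P\big(\max\nolimits_T\pi>x\big)\le w(x):=\min\{1,Kx^{-\gamma}(\zeta x^\gamma)^{-q}\},\qquad x>0.\tag{12}$$
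Set $w=1$ on $(-\infty,0]$, $Y=\pi(Z)$, and $p=\gamma(q+1)$. If $T$ is cut after generation $n$, the corresponding probabilities satisfy $w_0\le w$ and
$$w_{n+1}(x)=1-\exp\{-m\mathbb Ew_n(x-Y)\},\qquad x\ge0.$$
Since $-\log(1-w)\ge w+w^2/2$, induction proves (12) once we show that
$$m\mathbb Ew(x-Y)\le w(x)+w(x)^2/2\qquad\text{whenever }w(x)<1.\tag{13}$$

For such $x$, we have $x>1$ and $x^pw(x)\ge1$. On $\{|Y|\le x/2\}$, Taylor's formula gives $w(x-Y)/w(x)\le1+pY/x+CY^2/x^2$. On the complement, this ratio is at most $x^p$. Every moment of $Y$ is bounded uniformly in $\ell$, so
$$m\mathbb Ew(x-Y)\le w(x)\{1+e(x)\},\qquad e(x)=-\varepsilon+mp\,\mathbb EY/x+Cx^{-2}.$$
In the three cases, $\mathbb EY$ equals $0$, $\mathbb Et(Z)$, and $-\mathbb Et(Z)/\ell$. In each case there is a constant $C_2$, independent of $K$, with
$$e(x)\le C_2x^{-\gamma}\mathbf 1\{\zeta x^\gamma\le C_2\}.$$
For $K\ge2C_2^{q+1}$, the right side is at most $w(x)/2$. This proves (13).

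The first two cases give $\mathbb P(\rho>x)\le Cx^{-2}\min\{1,(\varepsilon x^2)^{-d}\}$. Integration against $Qx^{d+1}dx$ proves the first assertion. In the same way, the third case shows that $\sigma(T)=\max_{z\in T}(|s|_\infty-t/\ell)$ satisfies $\mathbb E\sigma(T)^Q\le C\ell^d$.

Read forward from $a$, the ancestral line is a random walk $(S_i)$ with step density $f$, stopped at an independent time. In the third case, $\mathbb Ee^{cY/\ell}\le1$ for a small constant $c$. The supermartingale maximal inequality shows that $\sigma_*=\max_i(|s(S_i)|_\infty-t(S_i)/\ell)$ satisfies $\mathbb P^0(\sigma_*>x)\le2d\,e^{-cx/\ell}$. By the elementary renewal bound, the expected number of indices with $t(S_i)\le\ell^2$ is at most $C\ell^2$. Finally,
$$W_\ell\le\ell+\sigma_*+\max_{k:\,t(X_k-a)\le\ell^2}\sigma(T_k).$$
Bounding the $Q$th power of the maximum by the sum of $Q$th powers gives $\mathbb E^0W_\ell^Q\le C\ell^Q+C\ell^2\ell^d$. ∎

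#### C.2. Hitting Probabilities.

For a bounded Borel set $A$, let
$$u_A(z)=\mathbb P((z+T)\cap A\ne\emptyset),\qquad\operatorname{cap}(A)=\varepsilon\int u_A=\varepsilon\,\mathbb E|A-T|\le|A|.$$
The number of clusters that meet $A$ is Poisson with mean $\lambda\operatorname{cap}(A)$.

**Lemma 4.** *For a finite set $A$, a number $\ell\ge1$, and an integer $K\ge1$,*
$$\operatorname{cap}(A+B_\ell)\le\varepsilon|A+B_{2^K\ell}|+\frac C{K^2}\sum_{i=1}^K\frac{|A+B_{2^i\ell}|}{(2^i\ell)^4}.$$

**Proof.** Let $u=u_{A+B_\ell}$. Outside $A+B_\ell$, we have $1-u(z)=\exp\{-m\mathbb Eu(z+Z)\}$, and hence $u+u^2/2\le m\mathbb Eu(\cdot+Z)$.

Take a smooth function $\phi$ with values in $[0,1]$ that vanishes on $A+B_\ell$ and equals 1 outside $A+B_{2^K\ell}$. Put $\Delta(z)=\phi(z-Z)-\phi(z)$. Multiplying the preceding inequality by $\phi^4$ and integrating gives
$$\varepsilon\int\phi^4u\le\int\Big(m\,u\,\mathbb E[(\phi+\Delta)^4-\phi^4]-\tfrac12\phi^4u^2\Big).$$
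With $b=|\mathbb E\Delta|+\mathbb E\Delta^2$, the binomial expansion bounds the expectation by $8\phi^2b+3\mathbb E\Delta^4$. Since $u\le1$ and $8bx-x^2/2\le32b^2$ for $x=\phi^2u$,
$$\varepsilon\int\phi^4u\le C\int\big((\mathbb E\Delta)^2+\mathbb E\Delta^4\big)\le C\int\big(|\partial_t\phi|^2+|\nabla^2\phi|^2+|\nabla\phi|^4\big).\tag{14}$$
Here $\nabla$ acts on all $d+1$ coordinates. The last step uses Taylor's formula with integral remainder, Minkowski's inequality, and $\mathbb Es(Z)=0$.

To construct $\phi$, fix a smooth probability density $\chi$ supported in $B_{1/4}$. For $l=2^{i-1}\ell$, let $\phi_i$ be the convolution of $l^{-Q}\chi(s/l,t/l^2)$ with the indicator of the complement of $A+B_{3l/2}$. Then $\phi_i=0$ on $A+B_{5l/4}$ and $\phi_i=1$ outside $A+B_{7l/4}$. Also,
$$|\nabla\phi_i|\le C/l,\qquad|\partial_t\phi_i|+|\nabla^2\phi_i|\le C/l^2.$$
The derivatives of different $\phi_i$ have disjoint supports. Substitute $\phi=K^{-1}\sum_{i=1}^K\phi_i$ into (14), and add $\varepsilon\int(1-\phi^4)u\le\varepsilon|A+B_{2^K\ell}|$. ∎

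**Lemma 5.** *Let $A_1=\{0\}$, $A_2=\{X_0,\ldots,X_H\}$, and $A_3=\mathcal C$. If $d=2j$, then*
$$\lambda\,\mathbb E^0\operatorname{cap}(A_j+B_r)\le C\mu\kappa_j.$$

**Proof.** We first show that
$$\mathbb E^0|A_j+B_\ell|\le C\varepsilon^{1-j}\ell^4,\qquad1\le\ell\le\varepsilon^{-1/5}.\tag{15}$$
For $j=1$, this is immediate because $Q=4$.

For $j=2$, divide the walk into blocks of $\lceil\ell^2\rceil$ indices. The number of blocks needed is independent of the steps and has mean at most $2\varepsilon^{-1}\ell^{-2}$. By Doob's inequality and the moment bounds for independent sums, the radius of a block in $\|\cdot\|$ has sixth moment at most $C\ell^6$. Since $Q=6$, (15) follows.

For $j=3$, Lemma 4 with $K=1$ gives
$$\mathbb E|T+B_\ell|=\varepsilon^{-1}\operatorname{cap}(B_\ell)\le C(\ell^8+\varepsilon^{-1}\ell^4)\le C\varepsilon^{-1}\ell^4.$$
Summing over the $H+1$ families in Proposition 1 proves (15).

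For small $\varepsilon$, let $K$ be the largest integer with $2^Kr\le\varepsilon^{-1/5}$. Then $K\ge c\log(1/\varepsilon)$. Lemma 4 and (15) give
$$\mathbb E^0\operatorname{cap}(A_j+B_r)\le C\varepsilon^{1-j}(\varepsilon^{1/5}+K^{-1})\le C\varepsilon\kappa_j.$$
For $\varepsilon$ bounded away from zero, use $\operatorname{cap}(A_j+B_r)\le|A_j+B_r|\le C|A_j+B_1|$ and (15). ∎

### D. Upper Bounds

The probability that some step of the ancestral line lies outside $B_r$ is at most $\mathbb E^0[H]\,\mathbb P(\|Z\|>r)\le\eta$.

#### D.1. DBSCAN.

We prove part 2 of Theorem 2, which contains the last inequality in (2) for $d\le3$. Outside an event of probability at most $\eta$, the origin is connected to $a$. An error then requires a path in the DBSCAN graph from $\mathcal C$ to a foreign event earlier than $a$.

Such a path requires a foreign event in $\mathcal C+B_r$. For $d=6$, Lemma 5 bounds the probability of this by $C\mu\kappa_3$. For $d\ge7$ under Assumption 2, the probability is at most $\lambda|B_r|\varepsilon^{-2}\le C\mu\varepsilon^{-3}$.

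For $d\le5$, we show that the path exists with probability at most $C\mu\varepsilon^{-d/2}$. Move $a$ to the origin, which does not change the law of $\Phi'$ or its independence from $\mathcal C$. Enclose each foreign cluster $b+T$ in the ball $b+B_{\rho+r}$. These balls have Poisson centers and independent radii. By Lemma 3,
$$\delta:=\mu\,\mathbb E(\rho+r)^Q\le C\mu\varepsilon^{-d/2}.$$
We may assume that $\delta$ is below a small constant, because otherwise the bound is trivial. A *chain* is a finite sequence of these balls in which consecutive balls intersect. The part of the path after its last event $x\in\mathcal C$ yields a chain that contains $x$ and a point of negative time.

*Step 1: Crossings by small balls.* This step follows Gouéré (2008). Put $\ell_n=10^n/2$ and $\mathcal L_n=(\ell_n\mathbb Z)^d\times\ell_n^2\mathbb Z$. Every point is within distance $\ell_n$ of $\mathcal L_n$.

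Let $G_n(z)$ be the event that a chain of balls with radii at most $\ell_n$ meets $z+B_{\ell_n}$ and leaves $z+B_{10\ell_n}$. Stopping the chain at its first exit shows that $G_n(z)$ depends only on the balls centered in $z+B_{11\ell_n}$. Set
$$p_n=\mathbb P(G_n(0)),\qquad q_n=\mu\ell_n^Q\,\mathbb P(\ell_n<\rho+r\le\ell_{n+1}).$$
Then $\sum_nq_n\le\delta$. Also, $p_0=0$ because all radii are at least 1.

The probability that a ball with radius in $(\ell_n,\ell_{n+1}]$ is centered in $B_{11\ell_{n+1}}$ is at most $Cq_n$. If there is no such ball and $G_{n+1}(0)$ occurs, the crossing can be made with radii at most $\ell_n$. The chain is connected, so it contains points at distances $3\ell_{n+1}$ and $7\ell_{n+1}$ from the origin. Choose $z,z'\in\mathcal L_n$ within distance $\ell_n$ of these points. Both $G_n(z)$ and $G_n(z')$ occur, and $\|z-z'\|\ge38\ell_n$.

There are at most $C$ possible pairs $(z,z')$, and for each fixed pair the two events are independent. Thus, for a constant $C_3$,
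$$p_{n+1}\le C_3(p_n^2+q_n).$$
If $\delta\le1/(4C_3^2)$, induction gives $p_n\le1/(2C_3)$. Hence $p_{n+1}\le p_n/2+C_3q_n$, and
$$\sum_np_n\le2C_3\delta.\tag{16}$$

*Step 2: Reaching negative time.* Put $w_k=W_{11\ell_{k+1}}$. Let $n\ge0$ be the smallest integer with $\sqrt{t(x)}<11\ell_{n+1}$. Then $\|x\|\le w_k$ for all $k\ge n$.

If $n\ge1$, the chain reaches a distance greater than $11\ell_n$ from $x$. Choose $z\in\mathcal L_n$ within distance $\ell_n$ of $x$. Either $G_n(z)$ occurs, or a ball of radius greater than $\ell_n$ meets $x+B_{11\ell_n}$. If $n=0$, the second alternative holds automatically.

It follows that, for some $k\ge0$, one of the following occurs:

- the event $G_k(z)$, for some $z\in\mathcal L_k$ with $\|z\|\le w_k+\ell_k$;
- a ball with radius in $(\ell_k,\ell_{k+1}]$ has its center in $B_{w_k+21\ell_k}$.

Given $\mathcal C$, the union bound gives a probability of at most
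$$C\sum_k(1+w_k/\ell_k)^Q(p_k+q_k).$$
By Lemma 3 and (16), the expectation of this sum is at most $C\delta$. ∎

#### D.2. The Sampling Rule.

We prove the last inequality in (2) for $d\ge4$. Assign independent standard exponential variables $e_{xy}$ to ordered pairs of events. The rule can be implemented by minimizing $e_{xy}/f(x-y)$ over the candidates $y$ for $x$.

Define a comparison path $Y_0=0,Y_1,\ldots,Y_M=a$ by minimizing over the events of $\mathcal C$ alone, without the restriction to $x+B_r$. This path is independent of $N'$.

The comparison path has the same law as the ancestral line. Indeed, a family with time-ordered events $x_0,\ldots,x_n$ and parent map $p$ has density
$$e^{-m(n+1)}\prod_{i=1}^ng(x_i-x_{p(i)}).$$
Given the event set, the parents are therefore independent, with probabilities proportional to $f$. Weighting by the family size and choosing a uniform event do not change this conditional law. The comparison path samples its parents from exactly this law.

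The actual path agrees with the comparison path unless one of the following happens:

- (i) a step of the comparison path lies outside $B_r$;
- (ii) a foreign event in $Y_k+B_r$ wins the minimization at some $Y_k$ with $k<M$;
- (iii) a foreign event lies in $a+B_r$.

Event (i) has probability at most $\eta$. For $d=4$, events (ii) and (iii) both require $N'$ to meet $\{Y_0,\ldots,Y_M\}+B_r$. By Lemma 5, this has probability at most $C\mu\kappa_2$.

For $d\ge5$, event (iii) has probability at most $\lambda|B_r|\le C\mu\varepsilon^{-2}$. For (ii), condition on the event sets $\mathcal C$ and $N'$ and on the comparison path. The minimum of independent exponential variables is independent of the minimizing index. Thus the winning value within $\mathcal C$ at $Y_k$ is exponential, with rate at least $f(Y_k-Y_{k+1})$. A foreign event $y$ beats it with probability at most
$$\min\Big\{1,\frac{f(Y_k-y)}{f(Y_k-Y_{k+1})}\Big\}\le\Big(\frac{f(Y_k-y)}{f(Y_k-Y_{k+1})}\Big)^{1/2}.$$
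Sum over $k$ and $y$, and use the law of the path and its independence from $N'$. The probability of (ii) is at most
$$\lambda\,\mathbb E^0[H]\Big(\int\sqrt f\Big)^2\le C\mu\varepsilon^{-2}.$$
This completes the proof of Theorem 1. ∎

#### D.3. The Backward Rule.

Suppose that Assumption 2 holds. Run the rule on $\mathcal C$ alone. Every event other than $a$ has its true parent as a candidate, so the path $0=Y_0,\ldots,Y_M$ ends at $a$. Adding $N'$ changes this path only if a foreign event lies in
$$(a+B_r)\cup\bigcup_{k<M}\{(s,t):|s-s(Y_k)|_\infty\le r,\ t(Y_{k+1})\le t\le t(Y_k)\}.$$
This set is independent of $N'$ and has volume at most $|B_r|+(2r)^d|t(a)|$. Its expected volume is at most $C/\varepsilon$. The risk is therefore at most $C\lambda/\varepsilon$, which completes the proof of Theorem 2.

For the remaining claims, let $B_r^-=B_r\cap\{t<0\}$. Every declared immigrant is a true immigrant. A true immigrant $x$ is declared exactly when no other cluster meets $x+B_r^-$. By the Mecke formula,
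$$\bar\mu=\mu e^{-\nu},\qquad\nu=\lambda\operatorname{cap}(B_r^-),$$
and the normalized immigrant error is $1-e^{-\nu}\le\nu$.

We have $\nu\le C\mu\kappa_1$ in every dimension. For $d=1$, use $\nu\le\mu\,\mathbb E|B_{\rho+r}|$ and Lemma 3. For $d=2$, use Lemma 5. For $d\ge3$, use $\nu\le\lambda|B_r|$. This completes the proof of Theorem 3.

Only clusters that meet $B_r^-$ contribute to the variable $S$ of Section B.4. The Cauchy–Schwarz inequality for the intensity measure of $\Phi$, together with (5), gives $(\mathbb ES)^2\le\nu\operatorname{Var}S$. By (11), $\nu\ge c\mu\kappa_1$.

Finally, if $D\supseteq B_r$, a DBSCAN center $x$ has no earlier event in $x+B_r$. It is therefore declared an immigrant by the backward rule. This proves Corollary 1. ∎
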